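# The Minimax Rate of Federated Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a federation can learn by boosting when each weak learner is trained on the data of a single client. Consider $N$ clients with $m$ examples each and a black-box weak learner of VC dimension $d$ and edge $\gamma$, and put $k=2\lfloor (d-1)/\gamma\rfloor+2$. First, suppose that the clients share a feature distribution. If $m<k$, no protocol beats random guessing. If $m\ge k$ and $N$ is at least polylogarithmic in $m$, the minimax error is $\Theta_{d,\gamma}(N^{-1/k}/m)$, whereas pooled data give order $1/(Nm)$. Next, for differing feature distributions, we give a boosting method whose error tends to zero under a $k$-wise overlap condition, even when the total variation distances are close to one. Its rate is optimal, and $(k-1)$-wise overlap does not suffice for any protocol. Finally, we obtain the minimax excess risk for Lipschitz losses and arbitrary labels, up to logarithmic factors. The lower bounds allow unlimited communication, computation and local steps.

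## 1 Introduction

Boosting is an attractive way to learn from decentralized data. Each client fits a model of its choice to reweighted or relabeled local examples, and a server combines the resulting functions without looking inside them. Shen, Hassani, Kale and Karbasi (2021) developed this approach in their method FFGB. They proved convergence to the global minimizer when all clients have the same feature distribution. For differing distributions they proved convergence to a neighborhood, whose radius is governed by total variation (TV) or Wasserstein distances.

Those guarantees require the weak learner to be accurate under the same measure that defines the local objective. A weak learner trained on $m$ examples is accurate under their empirical measure. For continuous features, the empirical measures of different clients have disjoint supports, even if all examples come from one source. Two basic questions therefore remain. *How much does the test error improve as more clients join? Which kind of heterogeneity prevents it from reaching the optimum?*

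We answer both questions for weak learners of bounded VC dimension. The answers are governed by one integer,
$$
k=2r,\qquad r=\lfloor (d-1)/\gamma\rfloor+1 .
$$
It is the number of examples that must meet on one client before the weak learner can be forced to reveal something that generalizes. For exact empirical risk minimization (ERM), $\gamma=1$ and $k=2d$.

**Contributions.**

1. **The exact rate in the semi-heterogeneous setting.** The minimax error is of order $N^{-1/k}/m$, with no logarithmic gap, once $N$ is polylogarithmic in $m$. It is attained by a new method, *federated separation boosting* (FSB), in which each client calls its weak learner at most once.
2. **No gain from subexponentially many clients.** If $d\gtrsim\log(2/\gamma)$, then up to $\exp(\Omega(d/\gamma^2))$ clients improve on a single client by at most a universal constant factor in the worst case.
3. **A sharp condition for the fully-heterogeneous setting.** Under $k$-wise overlap with constant $\kappa$, FSB has error $O((\kappa/N)^{1/k})$ and no residual radius. Both the rate and the order of overlap are optimal.
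4. **General functional minimization.** For Lipschitz losses and client-dependent labels, the minimax excess risk is the same term plus the pooled estimation error, up to logarithms.

### 1.1 Related work

The distributed boosting methods of Balcan et al. (2012), Daumé et al. (2012) and Chen et al. (2016) run the weak learner on examples collected from several machines. FFGB avoids this step, and we quantify the price of avoiding it. Afonin and Karimireddy (2022) ask whether federated learning is possible through only a fit-and-predict interface, and analyze particular protocols for kernel regression. Our lower bounds cover every protocol that fits on local inputs.

With $n$ examples on one machine, the optimal error of boosting is $\Theta(d/(\gamma^2n))$ for $d\gtrsim\log(1/\gamma)$ (Larsen and Ritzert, 2022). Da Cunha et al. (2026) refine this for individual base classes. Uniform convergence shows that calls on $O(d/\gamma^2)$ examples suffice for boosting (Karbasi and Larsen, 2024), and Moran and Yehudayoff (2016) use ERM calls on $O(d)$ examples. Our results give the exact threshold $k$, which is linear in $1/\gamma$.

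Several ingredients come from earlier work. Alon et al. (2023) introduced boosting by separating oppositely labeled pairs and labeling the resulting cells, in order to reduce the *number* of calls. Our outer loop is a cascade in the manner of Viola and Jones (2001). Our main lemma is related in spirit to the fractional Helly theorem of Matoušek (2004), and it uses Ramsey's theorem as model theorists do to obtain indiscernible sequences (Simon, 2015). Hiding a random target behind uninformative hypotheses follows Karbasi and Larsen (2024). The random class in Theorem 2 follows Grønlund et al. (2019) and Larsen and Ritzert (2022).

## 2 Preliminaries

### 2.1 Notation

We identify subsets of the input space $\mathcal X$ with their indicator functions. The base class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension at most $d\ge1$ and contains the two constant functions. We take it to be countable to avoid questions of measurability. The *cells* of a list $h_1,\dots,h_L$ are the nonempty level sets of $x\mapsto(h_1(x),\dots,h_L(x))$. The letter $C$ denotes constants that depend only on $d$ and $\gamma$ and may change from line to line.

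We use three standard facts.

- **(F1)** $\mathcal H$ has at most $(n+1)^d$ traces on $n$ points. Any $L$ of its members have at most $(L+1)^{2^{d+1}}$ cells (Sauer's lemma and Assouad, 1983).
- **(F2)** For any probability measure $\mu$ and $\delta\in(0,1]$, a subset of $\mathcal H$ with pairwise distances $\mu(h\ne h')>\delta$ has size at most $e(d+1)(2e/\delta)^d$ (Haussler, 1995).
- **(F3)** If $\hat\mu$ is the empirical measure of at least $q$ independent draws from $\mu$, then $\mathbb E\sup_{h,h'\in\mathcal H}|\hat\mu(h\ne h')-\mu(h\ne h')|\le C\sqrt{\log(2q)/q}$ (the VC inequality).

### 2.2 Weak Learning on a Local Sample

A *query* at client $i$ is a real function $\phi$ supported on that client's feature vectors, such as a vector of residuals. Write $\langle h,\phi\rangle=\sum_xh(x)\phi(x)$. The oracle returns a hypothesis $\mathrm{WO}_i(\phi)\in\mathcal H$, which may depend on the query, the local data and private randomness.

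A query is *aligned* with $c:\mathcal X\to\{0,1\}$ if it sums to zero, is nonnegative on $\{c=1\}$, and is nonpositive on $\{c=0\}$. For $\gamma\in(0,1]$, let $\mathcal C$ be the set of functions $c$ for which every oracle always satisfies
$$
\langle \mathrm{WO}_i(\phi),\phi\rangle\ge\gamma\langle c,\phi\rangle\qquad\text{for all queries $\phi$ aligned with $c$.}\tag{1}
$$
In words, the weighted true positive rate exceeds the weighted false positive rate by at least $\gamma$. The set $\mathcal C$ need not be contained in $\mathcal H$. For a weighted ERM oracle we have $\mathcal C\supseteq\mathcal H$ with $\gamma=1$.

A classical weak learner with weighted error at most $(1-\gamma)/2$ satisfies (1). Conversely, given any weighting of a sample labeled by $c\in\mathcal C$, query its class-balanced version. Either the reply or a constant function has error at most $(1-\gamma)/(2-\gamma)\le 1/2-\gamma/4$ under the original weighting.

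Our algorithms need only the queries
$$
\phi_S=\sum_{j=1}^r\big(\mathbf 1_{\{x_j\}}-\mathbf 1_{\{x'_j\}}\big),\qquad S=(x_1,\dots,x_r,x'_1,\dots,x'_r).
$$
If $c(x_j)=1$ and $c(x_j')=0$ for all $j$, then $\gamma r>d-1$ and integrality give
$$
\langle \mathrm{WO}_i(\phi_S),\phi_S\rangle\ge d.\tag{2}
$$

## 3 Federated Boosting with Finite Local Samples

There are $N$ independent clients. Client $i$ holds $m$ independent examples from a distribution $P_i$ with feature marginal $\alpha_i$. We use population versions of the two settings of Shen et al.

**Semi-heterogeneous setting:** The $P_i$ are fixed and have a common feature marginal $\alpha$. The test distribution is $P=\frac1N\sum_iP_i$.

**Fully-heterogeneous setting:** The $P_i$ are drawn independently from a population of clients. The test distribution is $P=\mathbb E P_i$, with marginal $\alpha=\mathbb E\alpha_i$.

A *protocol* knows $\mathcal X$ and the numerical parameters, but not $\mathcal H$ or the distributions. Its only access to $\mathcal H$ is through the local oracles. There is no other restriction. It may read all the data, make any number of adaptive queries, evaluate the replies anywhere, and output any function.

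In Sections 3.1 and 3.2 the labels are given by an unknown $c\in\mathcal C$, and the *error* of an output $f$ is $\mathbb E\,\alpha(f\ne c)$. The *minimax error* is the best error a protocol can guarantee over all domains, base classes, oracles, targets and distributions. Section 3.3 allows arbitrary labels.

### 3.1 Semi-heterogeneous Federated Boosting

FSB uses a block length $b$ and an overlap constant $\kappa$. In this setting $b=\lfloor m/k\rfloor$ and $\kappa=1$. Define
$$
w(s)=\max\{1,(bs)^{-r}\}.
$$
This is roughly the number of clients needed before one of them has $r$ examples in a set of mass $s$. The constants $n_0$ and $C_\star$ and the number of phases $T$ are fixed in Appendices A and B.

---

**Algorithm 1: Server procedure**

1. Set $f\leftarrow0$.
2. For $t=0,\dots,T-1$, with $u=2^{-t}$:
   - For each $y\in\{0,1\}$, set $R^y\leftarrow\{f\ne y\}$. Then, for $j=t+3,t+2,\dots,1$:
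     - set $s_y=u$, $s_{1-y}=2^{j-3}u$ and $\eta=1/(208j^2)$;
     - compute $g\leftarrow\mathrm{Split}(R^y,s_0,s_1,\eta)$ and set $R^y\leftarrow R^y\cap\{g=y\}$.
   - Change $f$ to $0$ on $R^0$ and to $1$ on $R^1$.
3. Return $f$.

**Algorithm 2: Split$(R,s_0,s_1,\eta)$**

1. Set $q=\lceil\eta^{-C_\star}\rceil$, $\delta=\eta/(2n_0^{k+1})$ and $s=\min(s_0,s_1)$.
2. Run $\mathrm{Client}(R)$ on $\lceil\kappa q\,w(s_0)w(s_1)\rceil$ unused clients.
3. Take two further groups of $\lceil q^2/(bs)\rceil$ unused clients. Among its first $b$ examples, each client independently selects every $(x,y)$ with $x\in R$ with probability $s/s_y$. If a group selects fewer than $q$ examples, return $0$. Otherwise let $\hat\mu$ and $\hat\mu'$ be the empirical measures of the two selections.
4. Scan the hypotheses of step 2 in order. Keep one if its $\hat\mu$-distance from every previously kept hypothesis exceeds $\delta/2$.
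5. Return the function that gives each cell of the kept list its majority label under $\hat\mu'$, breaking ties by $0$.

**Algorithm 3: Client$(R)$**

1. Divide the first $kb$ local examples into $k$ blocks of length $b$.
2. From each of the first $r$ blocks take the first example in $R$ with label $1$. From each remaining block take the first example in $R$ with label $0$.
3. If this produces a full tuple $S$, return $\mathrm{WO}_i(\phi_S)$. Otherwise return nothing.

---

Each phase halves the bound on the error. It begins with the region where $f$ predicts a given label, repeatedly discards correctly classified points while retaining most of the mistakes, and flips the prediction on what is left.

Only hypotheses and counts are transmitted. For fixed $d$ and $\gamma$, FSB runs in polynomial time, uses $O(\log^2(Nm))$ rounds, and outputs a function of $O(\log^{2d+2}(Nm))$ weak hypotheses.

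**Theorem 1 (Minimax rate).** *Let $\mathcal E(N,m)$ be the minimax error in the semi-heterogeneous setting.*

*(a) If $m<k$, then $\mathcal E(N,m)=1/2$ for every $N$.*

*(b) If $m\ge k$, then for every $N$,*
$$\mathcal E(N,m)\ge \frac{k}{22\,m}\,N^{-1/k}.$$

*(c) If $m\ge k$ and $N\ge C\log^C(em)$, then FSB has error at most*
$$\frac{C}{m}\,N^{-1/k}.$$

Consider a region of mass $\varepsilon$. Some client is likely to have $k$ points in it only if $N(m\varepsilon)^k$ is not small. Below that scale, a valid oracle can answer every query by memorizing a few local points.

The upper bound is the harder direction. A reply to a query on $k$ points need not correlate with the target on new data, so the usual boosting analysis does not apply. We prove a different statement. While the cells of the current list still mix the two labels, a query has a chance, bounded away from zero, of forcing a reply far from the whole list. By (F2), this can happen only boundedly often.

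The constant in (c) depends on $d$ and $\gamma$. The next result has universal constants and covers federations of up to exponential size.

**Theorem 2 (No gain over one client).** *There is a universal constant $A_0$ with the following property. If $d\ge A_0\log(2/\gamma)$, $m\ge 2d/\gamma^2$ and $1\le N\le\exp(d/(512\gamma^2))$, then*
$$
\frac1{A_0}\cdot\frac{d}{\gamma^2m}\le\mathcal E(N,m)\le A_0\cdot\frac{d}{\gamma^2m}.
$$

In this range, training the weak learner on pooled examples is better by the full factor $N$, up to a universal constant.

### 3.2 Fully-heterogeneous Federated Boosting

When the marginals differ, what matters is which points can appear together on one client.

**Assumption 1 (Overlap of order $s$ with constant $\kappa$).** *As measures on $\mathcal X^s$,*
$$\mathbb E\big[\alpha_i^{\otimes s}\big]\ge\kappa^{-1}\alpha^{\otimes s}.$$

No client has to be close to $\alpha$. For example, let $\alpha_i$ be a mixture of fixed components with $\mathrm{Dirichlet}(\lambda\pi)$ weights, where $\pi$ is a probability vector, as in the benchmark of Hsu et al. (2019). In the Pólya urn, draw $j+1$ is a fresh draw from $\pi$ with probability $\lambda/(\lambda+j)$. Hence Assumption 1 holds with $\kappa=\prod_{j<s}(1+j/\lambda)$, whatever the number of components. With many disjoint, equally weighted components, the average TV distance approaches one.

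Here FSB is run with $b=1$.

**Theorem 3 (Sharp order of overlap).** *Consider the fully-heterogeneous setting.*

*(a) If $m\ge k$ and overlap of order $k$ holds with constant $\kappa$, then FSB has error at most $C(\kappa/N)^{1/k}$.*

*(b) If $e^k\le\kappa\le N$, the minimax error under this overlap assumption is at least $\frac1{22}(\kappa/N)^{1/k}$, for every $m$.*

*(c) Under overlap of order $k-1$ with constant $e^k$, the minimax error is $1/2$, for every $N$ and $m$.*

### 3.3 Federated Functional Minimization with Arbitrary Labels

Now let the conditional label distributions be arbitrary and client-dependent. Let $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ be bounded and $G$-Lipschitz in its first argument. The logistic loss with a Tikhonov term is an example. We minimize
$$
\mathcal F[f]=\mathbb E_{(x,y)\sim P}\,\ell(f(x),y)
$$
and compare with $\mathcal F^*=\inf\{\mathcal F[f]:f\in\mathrm{conv}(\pm\mathcal C)\}$. If the oracles maximize $\langle h,\phi\rangle$ over $\mathcal H$ to within a factor $\gamma$, this benchmark includes every ensemble of $\mathcal H$ whose weights have $\ell_1$ norm at most one.

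**Theorem 4 (Minimax excess risk).** *Let $(\varepsilon,n)=(N^{-1/k}/m,\;Nm)$ under the conditions of Theorem 1(c), or $(\varepsilon,n)=((\kappa/N)^{1/k},\;N)$ under those of Theorem 3(a). There is a protocol whose output satisfies*
$$
\mathbb E\,\mathcal F[\hat f]-\mathcal F^*\le CG\Big(\varepsilon+\frac{\log^C(en)}{\sqrt n}\Big).
$$
*For the absolute loss, every protocol has worst-case excess risk $\Omega(\varepsilon+n^{-1/2})$. In the second setting this lower bound assumes $e^k\le\kappa\le N$.*

For $d\ge2$ in the semi-heterogeneous setting, the pooled rate $(Nm)^{-1/2}$ therefore persists up to $N\approx m^{k/(k-2)}$ and no further, ignoring logarithms.

## 4 Implications for practice

The lower bounds do not arise from a shortage of rounds or local steps, so residual correction and better aggregation cannot remove them. To avoid them, a method must use more than the black-box guarantee. It could exploit the structure of a particular weak learner, or train on inputs that do not all belong to one client, such as shared, public or synthetic examples.

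The upper bounds have limitations. Their constants come from Ramsey's theorem and are very large. The protocol of Theorem 4 uses exhaustive search, and neither protocol carries a privacy guarantee. For $N$ below the polylogarithmic threshold of Theorem 1(c), we only place the error between orders $N^{-1/k}/m$ and $1/m$. Closing this gap, and finding the best dependence on $d$ and $\gamma$ beyond the range of Theorem 2, remain open.

## A Two Lemmas on VC Classes

The first lemma is the source of the exact value of $k$.

**Lemma 1.** *There is $n_0=n_0(d,r)$ such that, for any pairs of points $(x_l^1,x_l^0)$, $l=1,\dots,n_0$, there are disjoint $r$-element index sets $I,J$ for which no $h\in\mathcal H$ satisfies both*

*(i) $\sum_{i\in I}h(x_i^1)-\sum_{j\in J}h(x_j^0)\ge d$, and*

*(ii) $h(x_l^1)=h(x_l^0)$ for all $l\notin I\cup J$.*

*Proof.* Suppose that every $(I,J)$ admits such an $h$. We will find $d+1$ shattered points.

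For a *type* $t\in\{0,1\}^s$ and a *pattern* $v\in\{0,1\}^s$, say that $h$ *spells* $(t,v)$ on indices $l_1<\dots<l_s$ if $h(x_{l_j}^{t_j})=v_j$ for all $j$. Color each set of $d+1$ indices by the collection of pairs $(t,v)$ that members of $\mathcal H$ spell on it. The number of colors depends only on $d$. For large $n_0$, Ramsey's theorem gives a monochromatic set $\Lambda$ of size $2r+(2r+1)(2d+1)$.

Call a pair $(t,v)$ of length $d+1$ *realized* if some hypothesis spells it somewhere in $\Lambda$. It is then spelled, by some hypothesis, on every $(d+1)$-subset of $\Lambda$. So it suffices to find one type with which every pattern is realized.

Mark $2r$ indices of $\Lambda$, leaving $2r+1$ gaps of length $2d+1$. Assign the marks alternately to $I$ and $J$ from left to right, starting with $I$, and take the corresponding $h$. The sum in (i) consists of $r$ differences between a mark of $I$ and the next mark. Each is at most $1$, so at least $d$ of them equal $1$. Keep the $2d$ marks of $d$ such differences.

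There is a whole gap before the first kept mark, after the last, and between any two. By (ii), each gap contains a *run*: a set of $d+1$ indices on which $h(x_l^1)=h(x_l^0)$ has one common value. Thus $h$ displays the word
$$
[a_0]\ \oplus\ [a_1]\ \ominus\ [a_2]\ \cdots\ \oplus\ [a_{2d-1}]\ \ominus\ [a_{2d}].
$$
Here $[a]$ is a run of value $a$, the symbol $\oplus$ is an index with $h(x_l^1)=1$, and $\ominus$ is an index with $h(x_l^0)=0$.

*Case 1: $a_j=0$ and $a_{j+1}=1$ for some $j$.* Each of the following segments spells every pattern with the indicated type.

| Segment | Type |
|---|---|
| $\oplus[0]\ominus$ | $1$ |
| $\oplus[1]\ominus$ | $0$ |
| $[0]\oplus[1]\ominus$ | $00$ |
| $\oplus[0]\ominus[1]$ | $11$ |

One of the $d$ blocks $\oplus[a_{2s-1}]\ominus$, together with an adjacent run, has one of the last two forms. Each other block has one of the first two. Concatenation gives a type of length $d+1$ with which every pattern is realized.

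In the remaining cases the sequence $(a_j)$ is nonincreasing. We use two observations about segments that begin and end with a run, for pairs $(t,v)$ of length at most $d+1$.

- **(L)** If all runs have value $1$ and there are $p$ marks $\ominus$, the segment spells every pair in which $v$ has at most $p$ zeros, all at positions of type $0$. Indeed, put the zeros on the marks and the ones in the runs.
- **(R)** Symmetrically, if all runs have value $0$ and there are $p'$ marks $\oplus$, the segment spells every pair in which $v$ has at most $p'$ ones, all at positions of type $1$.

*Case 2: all $a_j$ are equal.* If they equal $1$, then (L) realizes every pattern except $0^{d+1}$ with the type $0^{d+1}$. The constant function $0$ supplies the last pattern. If they equal $0$, use (R) and the constant function $1$.

*Case 3: $a_0=\dots=a_{j-1}=1$ and $a_j=\dots=a_{2d}=0$, where $1\le j\le 2d$.* There are $p=\lfloor(j-1)/2\rfloor$ marks $\ominus$ strictly to the left of the $j$th kept mark, and $p'=d-\lceil j/2\rceil$ marks $\oplus$ strictly to its right. Note that $p+p'=d-1$. Take $t=0^{p+1}1^{p'+1}$, and split a pattern accordingly as $v=v'v''$.

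- If $v'$ contains a one and $v''$ contains a zero, spell $v'$ on the left by (L) and $v''$ on the right by (R).
- If $v'$ contains a one and $v''$ is all ones, spell all of $v$ on the left.
- If $v'$ is all zeros and $v''$ contains a zero, spell all of $v$ on the right.

Only $v=0^{p+1}1^{p'+1}$ remains. Repeat the whole construction on $\Lambda$, reading from right to left. If the new hypothesis falls under Case 1 or 2, we are done. Otherwise it falls under Case 3, so in the original order it has a run of zeros to the left of a run of ones. These two runs spell the remaining pattern with any type. ∎

Let $\mu$ be a probability measure on $\mathcal X\times\{0,1\}$, and write $\mu_y=\mu(\cdot\times\{y\})$. For a finite list $\mathbf h$ in $\mathcal H$, define
$$
o(\mathbf h)=\sum_{Z\text{ a cell of }\mathbf h}\min\{\mu_0(Z),\mu_1(Z)\}.
$$
This is the smallest $\mu$-error of any function of the list. It cannot increase when the list grows.

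**Lemma 2.** *Let $\delta=\eta/(2n_0^{k+1})$ and $\beta=\frac12(\eta/n_0)^k$, and suppose $o(\mathbf h)>\eta$. Let $E$ be the set of tuples $S$ such that every $h\in\mathcal H$ with $\langle h,\phi_S\rangle\ge d$ is at $\mu$-distance more than $\delta$ from every member of $\mathbf h$. Then*
$$(\mu_1^{\otimes r}\otimes\mu_0^{\otimes r})(E)\ge\beta.$$

*Proof.* For each $S\notin E$, let $h_S$ be the first member of $\mathcal H$ that has $\langle h_S,\phi_S\rangle\ge d$ and is within $\delta$ of the list.

Draw a pair $(x^1,x^0)$ as follows. Choose a cell $Z$ with probability $\min\{\mu_0(Z),\mu_1(Z)\}/o(\mathbf h)$, and draw each $x^y$ from $\mu_y$ conditioned on $Z$. The law of $x^y$ is at most $\mu_y/\eta$, and every member of the list takes the same value on both points. Hence a fixed hypothesis within $\delta$ of the list separates the two points with probability at most $\delta/\eta$.

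Draw $n_0$ independent pairs. For disjoint $r$-sets $I,J$, let $S_{I,J}=((x_i^1)_{i\in I},(x_j^0)_{j\in J})$. Its coordinates are independent, so
$$
\Pr(S_{I,J}\in E)\le\eta^{-k}(\mu_1^{\otimes r}\otimes\mu_0^{\otimes r})(E).
$$
The pairs outside $I\cup J$ are independent of $S_{I,J}$. So the probability that $S_{I,J}\notin E$ and $h_{S_{I,J}}$ separates one of them is at most $n_0\delta/\eta$.

By Lemma 1, one of these two events always occurs for some $(I,J)$. There are at most $n_0^k$ choices of $(I,J)$, so
$$
1\le (n_0/\eta)^k(\mu_1^{\otimes r}\otimes\mu_0^{\otimes r})(E)+\tfrac12 .\qquad∎
$$

## B Proof of Theorems 1(c) and 3(a)

We treat the two settings together. About the oracles, we use only (2) and the fact that different clients, including their replies, are independent.

**Lemma 3.** *For a sufficiently large $C_\star=C_\star(d,\gamma)$, the following holds for all $R\subseteq\mathcal X$, $s_0,s_1\in(0,1]$ and $\eta\in(0,1/2]$. Put $R_y=R\cap\{c=y\}$ and $W=\sum_y\alpha(R_y)/s_y$. The output $g$ of Split satisfies*
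$$
\mathbb E\sum_{y\in\{0,1\}}\frac{\alpha(R_y\cap\{g\ne y\})}{s_y}\le\eta+6\eta W .
$$

*Proof.* The sum is at most $W$, so assume $W>\eta$. Define a probability measure $\mu$ by $\mu_y=\alpha|_{R_y}/(s_yW)$. The sum equals $W$ times the $\mu$-error of $g$. We show that this error has expectation at most $6\eta$.

By (F2) applied to $\hat\mu$, the kept list has length at most $M=e(d+1)(4e/\delta)^d$. By (F1), it has at most $K=(M+1)^{2^{d+1}}$ cells. The quantities $1/\delta$, $1/\beta$, $M$ and $K$ are all at most $\eta^{-C}$. Each requirement on $q$ below is therefore met by a large enough $C_\star$.

*The selected examples.* In both settings, the examples inspected in step 3 are independent draws from $P$. Each is selected with probability $sW$. Given their number, the selected examples are independent draws from $\mu$. Each group selects at least $q^2\eta\ge2q$ examples in expectation. By Chebyshev's inequality, it selects fewer than $q$ with probability at most $2/q\le\eta$. If both groups succeed, (F3) and Markov's inequality give
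$$
\sup_{h,h'}|\hat\mu(h\ne h')-\mu(h\ne h')|\le\delta/2\tag{3}
$$
except with probability $\eta$. These failures contribute at most $3\eta$ to the expected error. Condition now on a first selection satisfying (3) and on both selections having size at least $q$.

*The scan.* Let $o_i$ be the value of $o$ after $i$ clients of step 2 have been scanned. Condition on the first $i-1$ of them and suppose $o_{i-1}>\eta$. Then $\mu_y(\mathcal X)>\eta$, so $\alpha(R_y)>\eta^2s_y$ for both $y$.

Let $E$ be the set in Lemma 2 for the current list. If the $kb$ features used by client $i$ are independent draws from $\alpha$, the client produces a tuple with probability
$$
\prod_y\big(1-(1-\alpha(R_y))^b\big)^r\ge2^{-k}\prod_y\min\{1,b\alpha(R_y)\}^r\ge\frac{2^{-k}\eta^{2k}}{w(s_0)w(s_1)}.
$$
Given that it does, the tuple has law $\alpha(\cdot\mid R_1)^{\otimes r}\otimes\alpha(\cdot\mid R_0)^{\otimes r}$, which dominates $\mu_1^{\otimes r}\otimes\mu_0^{\otimes r}$. In the fully-heterogeneous setting $b=1$, and the law of the client's first $k$ features dominates $\kappa^{-1}\alpha^{\otimes k}$. So in both settings the client produces a tuple in $E$ with probability at least
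$$
p=\frac{\beta\eta^{2k}}{2^k\kappa\, w(s_0)w(s_1)} .
$$
When it does, (2), the definition of $E$ and (3) show that its reply is kept.

Let $n_1$ be the number of clients in step 2. At most $M$ replies are kept, and $o_i$ is nonincreasing. Therefore
$$
M\ge p\sum_{i=1}^{n_1}\Pr(o_{i-1}>\eta)\ge pn_1\Pr(o_{n_1}>\eta).
$$
Since $pn_1\ge2^{-k}\beta\eta^{2k}q\ge M/\eta$, we get $\Pr(o_{n_1}>\eta)\le\eta$ and hence $\mathbb E\,o_{n_1}\le2\eta$.

*The labels.* The second selection is independent of the kept list. The majority labeling has $\mu$-error at most
$$o_{n_1}+\sum_{Z,y}|\hat\mu'_y(Z)-\mu_y(Z)|.$$
The last sum has expectation at most $\sum_{Z,y}\sqrt{\mu_y(Z)/q}\le\sqrt{2K/q}\le\eta$. The total is at most $3\eta+2\eta+\eta=6\eta$. ∎

**Error of the server procedure.** We prove by induction that $\mathbb E\,\alpha(f\ne c)\le u=2^{-t}$ at the start of phase $t$. This is trivial for $t=0$.

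Fix $y$. The set $R^y\cap\{c=y\}$ consists of mistakes of $f$, so its expected mass is at most $u$ throughout the phase. We claim that before step $j$,
$$
\mathbb E\,\alpha(R^y\cap\{c\ne y\})\le2^{j-3}u.\tag{4}
$$
For $j=t+3$ the right side is $1$. If (4) holds at step $j$, then $\mathbb EW\le2$ in that call to Split. The call uses new clients, so we may apply Lemma 3 conditionally on $R^y$. After averaging, its bound is at most $13\eta=1/(16j^2)$. This has two consequences.

- The mistakes removed from $R^y$ in this step have expected mass at most $u/(16j^2)$.
- The points with $c\ne y$ that remain have expected mass at most $2^{j-3}u/16$. This proves (4) for $j-1$.

After step $1$, the mistakes removed from $R^y$ have total expected mass at most $\sum_ju/(16j^2)\le u/8$. By (4) with $j=0$, flipping $f$ on $R^y$ creates new mistakes of expected mass at most $u/8$. Summing over the two values of $y$ gives error at most $u/2$. The final error is thus at most $2^{-T}$.

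**Number of clients.** Put $z=(bu)^{-r}$. In step $j$ we have $q\le Cj^C$, $s\ge u/4$ and $1/(bu)\le1+z$. The step therefore uses at most
$$C\kappa j^C(1+z)(1+2^{-j}z)$$
clients. Since $\sum_jj^C2^{-j}$ converges, phase $t$ uses at most $C\kappa(z^2+(t+3)^C)$ clients. Now $z^2=(2^t/b)^k$ grows geometrically in $t$. For some $C_1=C_1(d,\gamma)\ge1$, the total is therefore at most
$$
C_1\kappa\big((2^T/b)^k+T^{C_1}\big).
$$
Choose
$$
T=\Big\lfloor\log_2\Big(b\big(N/(2C_1\kappa)\big)^{1/k}\Big)\Big\rfloor .
$$
The first term of the total is at most $N/2$. If $N/\kappa\ge C\log^C(eb)$, then $0\le T\le\log_2b+\log_2(N/\kappa)$, and the second term is also at most $N/2$. The error is then at most
$$2^{-T}\le C(\kappa/N)^{1/k}/b.$$

In the semi-heterogeneous setting $b\ge m/(2k)$, which proves Theorem 1(c). In the fully-heterogeneous setting $b=1$, and the condition reads $N/\kappa\ge C$. If it fails, take $T=0$; the claimed bound is then trivial after enlarging its constant. This proves Theorem 3(a).

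Finally, there are $O(T^2)$ calls to Split, and a call at step $j$ keeps at most $Cj^{2d}$ hypotheses. The output depends on at most $CT^{2d+2}$ of them. ∎

## C Proof of Theorems 1(a,b) and 3(b,c)

**A hidden target.** Let $\mathcal X=\{1,\dots,D\}$ with $\alpha$ uniform. Put each point into a set $U$ independently with probability $\rho$. Let $c$ be zero outside $U$, and let its values on $U$ be independent fair bits. The clients' features are drawn independently of $(U,c)$.

Let $\mathcal I$ consist of all sampled features and labels, the set $U$, the protocol's coins, and any auxiliary randomness that is independent of $c$ given $U$. Suppose that an event $\Omega$, determined by $\mathcal I$, has two properties:

- on $\Omega$, every possible oracle reply is determined by the query and $\mathcal I$;
- given the features, $\Omega$ is independent of which unsampled points belong to $U$.

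On $\Omega$ the output $f$ is determined by $\mathcal I$, while the labels of unsampled points of $U$ remain fair bits. Even for real-valued $f$, this gives
$$
\mathbb E\int|f-c|\,d\alpha\ \ge\ \frac\rho2\,\Pr(\Omega)\Big(1-\frac{Nm}{D}\Big).\tag{5}
$$
By averaging, some fixed instance satisfies the same bound. If $\Pr(\Omega)\ge3/4$ and $D\ge3Nm$, the right side is at least $\rho/4$.

**The base class.** Let $A=\{c=1\}$, $B=U\setminus A$ and $O=\mathcal X\setminus U$. The class $\mathcal H$ consists of $A$ and two families of *decoys*:
$$
V\quad(V\subseteq A,\ |V|\le d-1),
$$
$$
\mathcal X\setminus(V\cup O')\quad(V\subseteq B,\ |V|\le d-1,\ O'\in\{\emptyset,O\}).
$$
It contains both constants.

We check that no set $Y$ of $d+1$ points is shattered. Every member of $\mathcal H$ is a subset or a superset of $A$, so a shattered $Y$ lies inside $A$ or outside it. If $Y\subseteq A$, no member has a trace of size exactly $d$. Suppose $Y\cap A=\emptyset$. All members are constant on $O$, so $Y$ has at least $d$ points in $B$. No member vanishes on $d$ such points and equals $1$ on the remaining point. Hence the VC dimension is at most $d$.

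**The oracle.** Let $Q$ be the support of a query $\phi$. If $|Q\cap U|\ge k$, the oracle maximizes $\langle h,\phi\rangle$ over $\mathcal H$. Otherwise it maximizes over the decoys with $V\subseteq Q$. Ties are broken by a fixed order on $\{0,1\}^{\mathcal X}$. In the second case the reply is determined by $\phi$, $U$ and the labels on $Q$.

This oracle satisfies a guarantee stronger than (1). For every query with sum zero,
$$
\langle\mathrm{WO}(\phi),\phi\rangle\ge\gamma\max_{h\in\mathcal H}\langle h,\phi\rangle .\tag{6}
$$
Only the case $|Q\cap U|<2r$ needs proof. The decoys with $V\subseteq Q$ realize the trace of every decoy on $Q$, and they include the zero function. So it suffices to find one with $\langle h,\phi\rangle\ge\gamma\langle c,\phi\rangle$ when $\langle c,\phi\rangle>0$.

One of $Q\cap A$ and $Q\cap B$ has size $p\le r-1\le(d-1)/\gamma$. Let $V$ be a uniformly random subset of it of size $\min(p,d-1)$. Each of its $p$ points lies in $V$ with the same probability $\theta\ge\gamma$, where we put $\theta=1$ if $p=0$.

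- If the small set is $Q\cap A$, take $h=V$. Then $\mathbb Eh=\theta c$ on $Q$.
- If it is $Q\cap B$, take $h=\mathcal X\setminus(V\cup O')$, where $O'=O$ with probability $\theta$ and $O'=\emptyset$ otherwise. Then $\mathbb Eh=\theta c+(1-\theta)$ on $Q$.

Since $\phi$ sums to zero, $\mathbb E\langle h,\phi\rangle=\theta\langle c,\phi\rangle$ in both cases. This proves (6). When $\gamma=1$, the decoy agrees with $c$ on $Q$, so the oracle is an exact ERM for all queries.

Let $\Omega$ be the event that every client has fewer than $k$ distinct points in $U$. It has both properties required for (5).

**Theorem 1(a).** Take $\rho=1$. If $m<k$, then $\Omega$ always holds. Letting $D\to\infty$ in (5) gives the lower bound $1/2$, which random guessing attains.

**Theorem 1(b).** Take $\rho=\frac{k}{2em}N^{-1/k}$. Then
$$
\Pr(\Omega^c)\le N\binom mk\rho^k\le N(em\rho/k)^k=2^{-k}\le\tfrac14 .
$$
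The error is at least $\rho/4$, and $8e<22$.

**Theorem 3(b).** If $\alpha_i$ is the empirical measure of $s$ independent draws from $\alpha$, then $\mathbb E\alpha_i=\alpha$ and
$$
\mathbb E[\alpha_i^{\otimes s}]\ge\frac{s!}{s^s}\,\alpha^{\otimes s}\ge e^{-s}\alpha^{\otimes s}.
$$
Let each client use $s=k$ with probability $e^k/\kappa$, and $s=1$ otherwise. This population has overlap of order $k$ with constant $\kappa$. With $\rho=\frac1{2e}(\kappa/N)^{1/k}$ we have $\Pr(\Omega^c)\le N(e^k/\kappa)\rho^k=2^{-k}$. Again the error is at least $\rho/4$.

**Theorem 3(c).** Let every client use $s=k-1$, take $\rho=1$, and let $D\to\infty$. ∎

**Remark.** With $\rho=1$, the same oracle defeats any centralized learner whose queries are all supported on fewer than $k$ sample points. Together with Theorem 1(c), this shows that $k$ is the smallest query size at which black-box boosting is possible.

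## D Proof of Theorem 2

**Upper bound.** Suppose a weak learner has a base class of VC dimension at most $d$ and advantage $\gamma'$ on every weighting of a sample of size $m$. The algorithm of Larsen and Ritzert (2022, Theorem 1) then has error $O((d/\gamma'^2+\log(1/\delta))/m)$ with probability $1-\delta$, with a universal constant. By Section 2.2, one client can run it with $\gamma'=\gamma/4$. Integrating over $\delta$ gives the upper bound.

**Lower bound.** If $\gamma>1/4$, then $d/(8\gamma^2)\le 2d\le k\le2d/\gamma\le m$ and $N^{1/k}\le e$. Theorem 1(b) gives the claim.

Assume $\gamma\le1/4$, and take $A_0$ large enough that $d\ge24$. Put
$$
g=\lfloor1/(16\gamma^2)\rfloor,\qquad k'=g\lfloor d/8\rfloor,\qquad\rho=\frac{k'}{2em}N^{-1/k'}.
$$
Then $d/(512\gamma^2)\le k'\le d/\gamma^2\le m$, $k'\ge3$ and $N^{1/k'}\le e$.

Draw $U$ and $c$ as in Appendix C. Given $U$, draw $2^{d-1}$ independent decoys with the same law as $c$. Let $\mathcal H$ consist of these decoys, $c$ and the two constants. It has at most $2^d$ members, so its VC dimension is at most $d$.

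For a decoy $h$, write $\sigma_h(x)=1$ if $h(x)=c(x)$ and $\sigma_h(x)=-1$ otherwise. Call a client *covered* if

- it has fewer than $k'$ distinct points in $U$, and
- for every probability vector $p$ on those points, some decoy has $\langle p,\sigma_h\rangle\ge\gamma$.

At a covered client, the oracle returns the first decoy maximizing $\langle h,\phi\rangle$. At any other client it returns $c$. For an aligned query,
$$\langle h,\phi\rangle=\tfrac12\sum_x|\phi(x)|\sigma_h(x),\qquad\langle c,\phi\rangle=\tfrac12\sum_x|\phi(x)|.$$
Since $\sigma_h=1$ outside $U$, the oracle satisfies (1).

Let $\Omega$ be the event that all clients are covered. With the decoys included in $\mathcal I$, it has the properties required for (5). As in Appendix C, the first condition fails at some client with probability at most $2^{-k'}\le1/8$.

For the second condition, fix a probability vector $p$ on fewer than $k'$ points. Divide its coordinates into at most $\lfloor d/8\rfloor$ groups of size at most $g$. The signs $\sigma_h(x)$ are independent and uniform on $U$. A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, each group $\Gamma$ therefore satisfies
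$$
\sum_{x\in\Gamma}p_x\sigma_h(x)\ge\tfrac12\|p_\Gamma\|_2\ge\frac{\|p_\Gamma\|_1}{2\sqrt g}\ge2\gamma\|p_\Gamma\|_1
$$
with probability at least $3/32$. The groups are independent, so one decoy has $\langle p,\sigma_h\rangle\ge2\gamma$ with probability at least $2^{-d/2}$. All decoys fail to do so with probability at most $\exp(-2^{d/2-1})$.

The simplex has an $\ell_1$-net of radius $\gamma$ and size at most $(3/\gamma)^{k'}$. Thus the probability that some client meets the first condition but not the second is at most
$$
N(3/\gamma)^{k'}\exp(-2^{d/2-1})\le\exp\big(4d/\gamma^3-2^{d/2-1}\big)\le\tfrac18 ,
$$
provided $A_0$ is large enough. Hence $\Pr(\Omega)\ge3/4$, and (5) gives error at least $\rho/4\ge k'/(8e^2m)$. ∎

## E Proof of Theorem 4

**The protocol.** Every client calls its oracle on $\phi_S$ for every $k$-tuple $S$ of its feature vectors, ignoring the labels, and sends the replies. Let $L=\lceil C\log^{2d+2}(en)\rceil$ be the bound on the ensemble size from Appendix B. Let $\mathcal G$ be the class of all Boolean functions of at most $L$ members of $\mathcal H$, and let $\hat{\mathcal G}\subseteq\mathcal G$ be the finite subclass built from received hypotheses.

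The server outputs a minimizer $\hat f$ of the empirical risk $\hat{\mathcal F}$ over $\mathrm{conv}(\pm\hat{\mathcal G})$. In the semi-heterogeneous setting $\hat{\mathcal F}$ uses all examples. In the fully-heterogeneous setting it uses the first example of each client. In both cases it is an average over $n$ independent examples, and $\mathbb E\hat{\mathcal F}[f]=\mathcal F[f]$ for each fixed $f$.

**Approximation.** Fix $c\in\mathcal C$. For the analysis only, run FSB on the clients' features labeled by $c$, answering its queries with the recorded replies. These replies satisfy (2), and the clients are independent, so Appendix B applies. It produces $g_c\in\hat{\mathcal G}$ with $\mathbb E\,\alpha(g_c\ne c)\le C\varepsilon$.

Let $f=\sum_j\lambda_jc_j$, with $c_j\in\mathcal C$ and $\sum_j|\lambda_j|\le1$. Then $\tilde f=\sum_j\lambda_jg_{c_j}$ belongs to $\mathrm{conv}(\pm\hat{\mathcal G})$, and the Lipschitz property gives
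$$
\mathbb E\,\mathcal F[\tilde f]\le\mathcal F[f]+CG\varepsilon .\tag{7}
$$

**Estimation.** Since $\hat{\mathcal F}[\hat f]\le\hat{\mathcal F}[\tilde f]$,
$$
\mathcal F[\hat f]-\mathcal F[\tilde f]\le\sup_{\mathrm{conv}(\pm\mathcal G)}(\mathcal F-\hat{\mathcal F})+\sup_{\mathrm{conv}(\pm\mathcal G)}(\hat{\mathcal F}-\mathcal F).
$$
The class $\mathcal G$ does not depend on the data. By (F1), its number of traces on $n$ points is at most
$$\Pi=(n+1)^{dL}\,2^{(L+1)^{2^{d+1}}}.$$
We apply symmetrization, which requires only independence, followed by the contraction inequality and Massart's finite class lemma. Taking a convex hull does not change a Rademacher average. Each supremum therefore has expectation at most
$$2G\sqrt{2\log(2\Pi)/n}\le CG\log^C(en)/\sqrt n.$$
Combining this with (7) and taking the infimum over $f$ proves the upper bound.

**Lower bound.** Take $\ell(z,y)=|z-y|$. On the instances of Appendix C we have $\mathcal F^*=0$, and (5) gives excess risk $\Omega(\varepsilon)$.

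For the other term, let $\mathcal X$ be a single point. Both constants belong to $\mathcal C$. Draw labels from a coin of bias $1/2\pm1/(4\sqrt n)$, with one toss per example in the semi-heterogeneous setting and one toss per client in the fully-heterogeneous setting. The laws of $n$ tosses under the two biases have TV distance bounded away from one, so Le Cam's two-point method gives excess risk $\Omega(n^{-1/2})$. The larger of the two lower bounds is at least half their sum. ∎
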